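\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}

\begin{document}
\title{\LARGE \bf A Short Proof of the Rate-Level Throughput Bound for VertiSync, with a Correction for Whole Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
VertiSync is a takeoff scheduling policy for on-demand Urban Air Mobility (UAM) that serves trip requests in cycles. Pooladsanj, Savla, and Ioannou gave a set of Bernoulli demands for which it keeps the expected queues bounded on a strongly connected, reversible network. We give a short proof of their theorem, with the same constants. As in their proof, takeoffs are counted by rates, without rounding to whole vehicles. We take the planning horizon, which they leave open, to be the smallest feasible one. The proof traces a long queue back to a burst of requests and applies a union bound, so it needs no Markov chain or Lyapunov function. We also show that the constants can fail for whole vehicles, and that for periodic takeoff timetables they hold again once three periods are added to the longest flight time.
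\end{abstract}

\section{Introduction}
An on-demand UAM network must serve unpredictable requests with a finite fleet. Its vehicles have to stay separated, recharge, and fly empty to where they are needed. The throughput of a scheduling policy describes how much demand it can carry under these constraints before the queues grow without bound.

Pooladsanj, Savla, and Ioannou proposed the VertiSync policy, which builds on the air traffic flow formulation of \cite{BP} and on the queuing work of \cite{AB}. They first analyzed symmetric networks with a large fleet \cite{PSI23}. Their main result \cite[Theorem~1]{PSI} is an inner estimate of the throughput for reversible networks, with explicit dependence on the fleet size. Its proof, the only one known to us, builds a schedule from a linear program in each cycle. It then embeds a Markov chain at the cycle starts, checks irreducibility and aperiodicity, and derives a quadratic drift inequality from the strong law of large numbers and Fatou's lemma. The Foster--Lyapunov criterion completes the argument.

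Service in cycles is also well studied for packet switches. Batches of fixed length are analyzed with Chernoff bounds in \cite{NMC,STZ}, and frames whose length adapts to the backlog are analyzed in \cite{CHCL}. Bounding a queue by looking backward from a fixed time goes back to Loynes \cite{Loynes}.

Our proof rests on one observation. Start at any time, and move back through the cycles for as long as they get strictly longer. If this stops at a cycle of length $n$, then we have moved back fewer than $n^2$ steps. Moreover, that cycle was no shorter than its predecessor, which for large $n$ requires a burst of requests. A union bound over the position of the burst gives the result directly at every time, and not only at cycle starts. From \cite{PSI} we keep the time-sharing of service vectors and the allocation of vehicles in proportion to takeoff rates.

We make three contributions, all for strongly connected, reversible networks with Bernoulli demand:
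\begin{enumerate}
\item We prove \cite[Theorem~1]{PSI}, with its constants and without its lower bound on the fleet size. We use the rate-level accounting of its original proof, and we give each cycle the smallest feasible horizon. The only outside result needed is Hoeffding's inequality.
\item We show by an example that the accounting matters. If vehicles are indivisible, the statement with its original constants is false.
\item We prove it for indivisible vehicles and periodic timetables, under the same horizon rule, after adding three periods to the longest flight time.
\end{enumerate}

Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} gives the policy and the results, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendices.

\section{Problem Formulation}\label{sec:model}
The setting is that of \cite{PSI}. Time is measured in steps of length $\tau_c$. Inequalities between vectors are component-wise, and $\|r\|$ is the sum of the entries of a non-negative vector $r$.

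\subsection{UAM Network Structure}
There is a finite set $V$ of vertiports, and vertiport $v$ has $N_v\ge 1$ vertipads. Each Origin-Destination (O-D) pair $p=(o_p,d_p)$ in a set $P$ has one route, with flight time $T_p$. We write $\bar p=(d_p,o_p)$, and we let $T=\max_p T_p/\tau_c$ be the longest flight time in steps. The fleet $A$ consists of $|A|\ge1$ identical vehicles.

\begin{assumption}\label{as:connected}
(\textit{Strong connectivity}) Every vertiport can be reached from every other one by a sequence of routes.
\end{assumption}

\subsection{Operational Constraints}\label{sec:constraints}
A flying vehicle advances by one sector per step, and an airborne sector holds at most one vehicle. Let $k_\tau$ be the vertipad separation in steps. At vertiport $v$, any $k_\tau$ consecutive steps contain at most $N_v$ takeoffs. The takeoffs at a step and the landings in the preceding $k_\tau-1$ steps also total at most $N_v$. A set of flights obeying these rules is \emph{conflict-free}. A vehicle spends at least $k_\tau$ steps on the ground between flights. Parking is unlimited, a parked vehicle can be recharged in $k_c$ steps, and a full battery suffices for any route.

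A \emph{service vector} $r=(r^p)$ lists takeoff rates, in multiples of $1/k_\tau$, that can be sustained together without conflict. Let $R=\{r_1,\dots,r_{|R|}\}$ be the set of non-zero service vectors.\footnote{In \cite{PSI}, a non-symmetric vector is discarded if it extends to a symmetric one. Everything below holds with or without this convention.} Each route can be operated on its own at rate $1/k_\tau$. We call $r_i$ \emph{symmetric}, and set $I_i=0$, if $r_i^{\bar p}=r_i^p$ whenever $r_i^p>0$. Otherwise we set $I_i=1$.

\begin{assumption}\label{as:reversible}
(\textit{Reversibility}) Each $r_i\in R$ has a reverse in $R$, that is, a vector $r_j$ with $r_j^{\bar p}=r_i^p$ whenever $r_i^p>0$.
\end{assumption}

There are two ways of deciding which schedules are feasible.

\emph{Rate model.} Times and numbers of vehicles are real, and a schedule is feasible if it obeys the following rules:
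\begin{itemize}
\item[(R1)] One service vector $r_i$ is active at a time, and vehicles leave on each route $p$ at a rate of at most $r_i^p$.
\item[(R2)] The active vector may be changed once $T$ steps have passed since the last takeoff.
\item[(R3)] A vehicle that leaves on route $p$ may leave $d_p$, recharged, $T+k_c$ or more steps later.
\end{itemize}
Further schedules may be admitted without affecting our proof. This is the accounting used in steps 1--3 of \cite[Appendix~I]{PSI}. There, $r_i^p|A|/\|r_i\|$ vehicles are assigned to route $p$, and an activation of real length $K$ is credited with $r_i^pK$ takeoffs. Neither number is rounded.

\emph{Discrete model.} Vehicles are whole, takeoffs occur at integer times, and the sector, vertipad, and battery rules are enforced exactly. Each service vector is realized by a periodic conflict-free \emph{timetable} of takeoff slots. We let $g$ be a common period of these timetables that is a multiple of $k_\tau$. The rules have two consequences:
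\begin{itemize}
\item[(D1)] A conflict-free set of flights stays so if flights are deleted, or if the set is shifted by an integer time.
\item[(D2)] A flight leaving at time $t$ does not restrict other vehicles' flights leaving at or after $t+T+k_\tau$. Its own vehicle can leave again, recharged, from time $t+T+k_\tau+k_c$.
\end{itemize}

\subsection{Demand and Performance Metric}
Requests for O-D pair $p$ arrive at integer times as an i.i.d.\ Bernoulli process with parameter $\lambda_p$. A request is served when its vehicle takes off. Let $Q_p(t)$ be the number of unserved requests at time $t$, with $Q(0)$ fixed and finite. The network is \emph{under-saturated} if $\limsup_{t\to\infty}\E{Q_p(t)}<\infty$ for every $p$.

\section{Network-Wide Scheduling}\label{sec:results}
\subsection{VertiSync Policy}
\begin{definition}\label{def:policy}
\textbf{(VertiSync \cite{PSI})} Cycles start at integer times $0=t_1<t_2<\cdots$. At time $t_k$, the planner considers the feasible schedules that make at least $Q_p(t_k)$ takeoffs on each route $p$ within a horizon of $M_k$ steps, and selects one of least total flight time. Only the requests counted in $Q(t_k)$ are served during the cycle, and any other flights are empty. The next cycle starts at the first integer time after $t_k$ by which these requests have all been served.
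\end{definition}

In \cite{PSI}, $M_k$ is described only as a conservative upper bound on the cycle length. \emph{We take $M_k$ to be the smallest positive integer for which such a schedule exists.} This choice does not use $\lambda$.

\begin{remark}
Some restriction on $M_k$ is needed. The objective does not charge for idling, so an optimal schedule may postpone its last takeoff to the end of a long horizon. The proof in \cite{PSI} imposes a restriction implicitly, when it bounds the cycle length by the duration of one feasible schedule. Our proofs apply to any schedule that meets the horizon. They also allow a fixed margin to be added to each cycle, for example to let the airspace empty.
\end{remark}

\subsection{VertiSync Throughput}
Let $L_i=|A|/\|r_i\|$, which is the time that $r_i$ takes to launch the whole fleet. In this notation, the constants of \cite[Theorem~1]{PSI} are
\begin{equation}\label{eq:c}
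c_i=I_i+\frac{1+I_i}{L_i}\max\{T+k_c-L_i,\;I_iT\}.
\end{equation}

\begin{theorem}\label{thm:rate}
Consider the rate model under Assumptions~\ref{as:connected} and~\ref{as:reversible}. VertiSync with the smallest feasible horizon satisfies $\sup_t\E{Q_p(t)}<\infty$ for all $p$, and so keeps the network under-saturated, for every demand in
\begin{equation*}
D_1^\circ=\Big\{\lambda:\ \lambda<\sum_{i}\frac{x_ir_i}{1+c_i},\ \ x_i\ge0,\ \sum_i x_i\le1\Big\}.
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

The statement in \cite{PSI} also assumes that $|A|\ge\|r_i\|/r_i^p$ whenever $r_i^p>0$. We do not need this.

\subsection{Throughput with Whole Vehicles}
Theorem~\ref{thm:rate} does not carry over unchanged to the discrete model, even under that additional assumption.

\begin{example}\label{ex:counter}
Take four vertiports with one vertipad each, and routes in both directions along the path $1-2-3-4$. Two routes share a sector only if they have the same origin or the same destination. Let $k_\tau=4$, $k_c=5$, and $|A|=9$. Every flight takes $4$ steps and drains the battery, and recharging takes the full $5$ steps.

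The vertipad rules limit the takeoff rate at a vertiport to $1/4$ and the landing rate to $1/3$. Hence a service vector puts rate $1/4$ on a set of routes with distinct origins and distinct destinations. Every such set can be flown, with takeoffs at the multiples of $4$. The network is therefore reversible, and $\|r_i\|/r_i^p\le4\le|A|$ whenever $r_i^p>0$.

The vector supported on $P'=\{(1,2),(2,1),(3,4),(4,3)\}$ is symmetric and has $L_i=9=T+k_c$, so $c_i=0$. Giving a small weight to the vector supported on $\{(2,3),(3,2)\}$, we see that for every $\alpha<1/4$, the set $D_1^\circ$ contains the demand equal to $\alpha$ on $P'$ and zero elsewhere.

Under any policy, the takeoffs of a vehicle are at least $9$ steps apart. Call a vehicle \emph{busy} during the $9$ steps that begin with a takeoff on $P'$. Suppose that all nine vehicles were busy throughout a block of $36$ steps. Each would take off four times in the block, and none would have time to cross between $\{1,2\}$ and $\{3,4\}$. One side would then have at least five vehicles and $20$ takeoffs, but its two vertipads allow only $18$. So each block contains at most $323$ busy vehicle-steps out of $324$, and the long-run takeoff rate on $P'$ is at most $323/324$. If $323/324<4\alpha<1$, then the expected total queue grows linearly under every policy.
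\end{example}

A bounded allowance for rounding repairs the statement.

\begin{theorem}\label{thm:discrete}
Consider the discrete model, with timetables of period $g$, under Assumptions~\ref{as:connected} and~\ref{as:reversible}. The conclusion of Theorem~\ref{thm:rate} holds for VertiSync with the smallest feasible horizon, provided that $T$ is replaced by $T+3g$ in \eqref{eq:c}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:discrete}.
\end{proof}

For a symmetric network with a large fleet, the allowance costs no throughput.

\begin{corollary}
In the setting of Theorem~\ref{thm:discrete}, suppose that every $r_i$ is symmetric and that $|A|\ge(T+3g+k_c)\max_i\|r_i\|$. Then the network is under-saturated whenever $\lambda<\sum_ix_ir_i$ for some $x_i\ge0$ with $\sum_ix_i\le1$.
\end{corollary}
\begin{proof}
Here $I_i=0$ and $L_i\ge T+3g+k_c$, so all the constants in Theorem~\ref{thm:discrete} vanish.
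\end{proof}

Up to its boundary, this set is the outer estimate given in \cite[Theorem~2]{PSI}.

\section{Conclusion}\label{sec:conclusion}
We proved the throughput bound of \cite{PSI} in its rate-level accounting, with the smallest feasible horizon, using a periodic shuttle schedule and a union bound. For whole vehicles the original constants can fail, and the same argument gives a corrected bound. We have not tried to minimize the allowance $3g$.

\appendices

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
\emph{1) A shuttle schedule.} We claim that there is a constant $B$ with the following property.
\begin{itemize}
\item[$(*)$] For every $i$ and $s\ge0$, and from any state of the fleet, some feasible schedule of duration at most $s+B$ makes at least $sr_i^p/(1+c_i)$ takeoffs on each route $p$.
\end{itemize}

First, the fleet can be brought from any state to any distribution over the vertiports, charged and with the airspace empty, within a constant time $B_0$. Indeed, wait $T+k_c$ steps, and then move the required vehicles between each pair of vertiports along a path given by Assumption~\ref{as:connected}, one route at a time. There are at most $|V|^3$ such legs, each taking at most $|A|k_\tau+T+k_c$ steps.

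Now drop the index $i$, and rewrite \eqref{eq:c} as
\begin{equation}\label{eq:h}
1+c=\frac{(1+I)h}{L},\qquad h=\max\{T+k_c,\;L+IT\}.
\end{equation}
Place $r^pL$ vehicles at $o_p$ for each $p$, which uses exactly $|A|$ vehicles. Launch them with $r$ during $[0,L)$. Fly them back, in the same order, with the reverse of $r$ during $[h,h+L)$. Repeat with period $2h$.

Each vehicle takes off every $h\ge T+k_c$ steps, as (R3) allows. Consecutive waves are separated by $h-L\ge IT$. This satisfies (R2) if $I=1$. If $I=0$, then $r$ is its own reverse and stays active throughout. Route $p$ receives $r^pL$ takeoffs from the outbound wave, and as many again from the return wave if $I=0$. So it receives at least $2r^pL/(1+I)=2hr^p/(1+c)$ takeoffs per period. Running $\lceil s/(2h)\rceil$ periods proves $(*)$, with $B=B_0+2\max_ih_i$.

\smallskip
\emph{2) A cycle is short unless its batch is large.} Let $\lambda\in D_1^\circ$. Since the defining inequality is strict, we can choose $x_i\ge0$ with $\sum_ix_i<1$ and $\varepsilon>0$ such that
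\begin{equation*}
\mu:=\sum_i\frac{x_ir_i}{1+c_i}\quad\text{satisfies}\quad \mu_p\ge\lambda_p+\varepsilon\ \text{ for all }p.
\end{equation*}
Apply $(*)$ with $s=x_in$ for each $i$ in turn. This serves any batch $Q\le n\mu$ within $n\sum_ix_i+|R|B$ steps, which is at most $n-1$ for all $n$ from some $n_0\ge2$ on. Let $C_k=t_{k+1}-t_k$. Since $C_k\le M_k$ and $M_k$ is the smallest feasible horizon,
\begin{equation}\label{eq:key}
n\ge n_0\ \text{ and }\ Q(t_k)\le n\mu\quad\Longrightarrow\quad C_k<n.
\end{equation}
Enlarge $n_0$ so that $Q(0)\le n_0\mu$.

\smallskip
\emph{3) Looking back.} Fix a time $t$, and let $k$ be such that $t_k\le t<t_{k+1}$. Let $j\le k$ be the smallest index with
\begin{equation*}
C_j>C_{j+1}>\dots>C_k,
\end{equation*}
and put $m=C_j$. These lengths are distinct positive integers not exceeding $m$, so $t-m^2<t_j\le t$. By minimality, either $j=1$ or $C_{j-1}\le m$. Hence cycle $k$ and its predecessor, if any, each last at most $m$ steps. A request outstanding at time $t$ arrived during one of these two cycles or was present initially, so
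\begin{equation}\label{eq:queue}
Q_p(t)\le Q_p(0)+2m\quad\text{for all }p.
\end{equation}

Suppose that $m=n$ for a given $n\ge n_0$. By \eqref{eq:key}, $Q_p(t_j)>n\mu_p$ for some $p$. Thus $j>1$, and these requests all arrived in $(t_{j-1},t_j]\subseteq(t_j-n,t_j]$. So for some $p\in P$ and some integer $u\in(t-n^2,t]$, more than $n(\lambda_p+\varepsilon)$ requests for $p$ arrive in $(u-n,u]$.

For fixed $p$ and $u$, this number of requests is dominated by a binomial variable $X$ with parameters $n$ and $\lambda_p$. Hoeffding's inequality \cite{Hoeffding} states that $\mathbb{P}(X\ge n(\lambda_p+\varepsilon))\le e^{-2\varepsilon^2n}$. The union bound therefore gives $\mathbb{P}(m=n)\le|P|\,n^2e^{-2\varepsilon^2n}$. By \eqref{eq:queue},
\begin{equation*}
\E{Q_p(t)}\le Q_p(0)+2n_0+2|P|\sum_{n\ge n_0}n^3e^{-2\varepsilon^2n}.
\end{equation*}
The right-hand side is finite and does not depend on $t$. \hfill$\square$

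\section{Proof of Theorem \ref{thm:discrete}}\label{app:discrete}
Steps 2 and 3 use the model only through $(*)$. It remains to prove $(*)$ with $1+c=(1+I)\hat h/L$, where
\begin{equation*}
\hat h=\max\{T+3g+k_c,\;L+I(T+3g)\}.
\end{equation*}
Repositioning again takes a bounded time $B_0$, since by (D2) we can wait $T+k_\tau+k_c$ steps and then make one flight every $T+k_\tau+k_c$ steps.

Outbound waves will use the timetable of $r$. Return waves will use the same timetable if $I=0$, and that of the reverse of $r$ if $I=1$. For $r^p>0$, each period contains $gr^p$ outbound slots on $p$ and equally many return slots on $\bar p$. Match them one-to-one within the period, so that matched slots are less than $g$ steps apart. Define $\ell$ and $h$ as follows.
\begin{itemize}
\item If $I=0$, let $\ell=h$ be the least multiple of $g$ that is at least $T+2g+k_c$.
\item If $I=1$, let $\ell$ be the least multiple of $g$ that is at least $L$, and let $h=\max\{T+2g+k_c,\;\ell+T+g\}$.
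\end{itemize}
In both cases $\max\{L,h\}\le\hat h$.

The interval $[0,\ell)$ contains $\|r\|\ell$ outbound slots. Choose a set $S$ of $\min\{|A|,\|r\|\ell\}=\|r\|\min\{L,\ell\}$ of them, and assign one vehicle to each. Suppose that a vehicle's slot is on route $p$ at time $u$, and that the matched slot is at time $u'$. This vehicle starts at $o_p$, flies $p$ at times $u,u+2h,\dots$, and flies $\bar p$ at times $u'+h,u'+3h,\dots$.

Its takeoffs are more than $h-g\ge T+k_\tau+k_c$ steps apart, so it is always ready by (D2). If $I=0$, then $h$ is a multiple of $g$ and all flights occupy distinct slots of one timetable. They are conflict-free by (D1). If $I=1$, each wave is conflict-free by (D1), and the waves are at least $h-\ell\ge T+k_\tau$ steps apart. So (D2) applies.

Now average over all $N$ choices of $S$. Every slot is used equally often, so an outbound wave has on average $r^p\min\{L,\ell\}$ takeoffs on route $p$. If $I=0$, the return wave has the same average. The mean takeoff rate on $p$ is therefore at least
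\begin{equation*}
\frac{r^p\min\{L,\ell\}}{(1+I)h}\ge\frac{r^pL}{(1+I)\hat h}=\frac{r^p}{1+c}.
\end{equation*}
The inequality holds because $\min\{L,\ell\}/h$ equals $L/\max\{L,h\}$ if $I=0$, and $L/h$ if $I=1$. For each $S$ in turn, reposition the fleet and run $\lceil s/(2hN)\rceil$ periods of length $2h$. This takes at most $s+N(2h+B_0)$ steps and makes at least $sr^p/(1+c)$ takeoffs on each route $p$. Since $R$ is finite, $(*)$ follows. \hfill$\square$

\end{document}
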